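# Sharp Infeasibility Bounds for Robust Sample Average Approximation with Monotone Radii under Wasserstein Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Parise, and Bitar proposed a robust sample average approximation (SAA) for chance constraints with $N$ independent samples from drifting distributions. They controlled its probability of infeasibility by a union bound over $K$ decisions. We determine how far this bound can be lowered. We prove a new upper bound for all positive radii. At a fixed risk level $\epsilon$, examples attain it up to a factor $\exp(O(\sqrt N\ln N))$, provided that the variation budget is nondecreasing and subadditive and that neither the radii nor the budget-to-radius ratios decrease with the age of a sample. This yields a sharp threshold for $\ln K$. For equal radii and unrestricted uncertainty dimension, no data-driven selection rule improves on the threshold to first order. Under linear drift, we identify one regime in which the union bound overstates the required radius by a factor approaching two, and another in which it overstates the required sample size by an unbounded factor.

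## I. Introduction

Consider the chance constrained program
$$
\underset{x\in\mathcal X}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \Pr\big(g(x,\boldsymbol\xi_{N+1})>0\big)\le\epsilon, \tag{1}
$$
where $\epsilon\in(0,1)$ and the law of $\boldsymbol\xi_{N+1}$ is unknown. The decision maker observes independent samples $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$ whose laws change over time.

For identically distributed samples, feasibility guarantees are available for the SAA [2] and the scenario approach [3]. A discrepancy between the sampling law and the target law can be offset by enforcing each sampled constraint on a ball [4]. Yan, Parise, and Bitar [1] adapted this idea to Wasserstein drift by giving each sample its own radius. Their main theorem bounds the probability of accepting one infeasible decision and multiplies the result by $K=|\mathcal X|$.

More recently, Calafiore [5] obtained tight certificates for scenario decisions computed from identically distributed data and then exposed to a Wasserstein shift. Keehan, Anderson, and Wiesemann [6] proved concentration bounds for weighted empirical distributions under Wasserstein drift. Rates for learning under other drift models are known up to constant factors [7], [8]. To our knowledge, the bound of [1] remains the best available for its setting, and its tightness has not been determined.

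The union bound overlooks a conflict. Drift can conceal only a limited amount of probability mass from each sample. To conceal the violations of many decisions at once, their violation sets must overlap. But decisions with overlapping violation sets do not have independent chances of being accepted. This paper computes the resulting trade-off.

*Summary of Contributions.* The lower bounds below require the monotonicity conditions of Assumption 1. For nondecreasing subadditive budgets, these cover both equal radii and the radii recommended in [1].

1. We determine the logarithm of the worst-case probability of infeasibility to within $O(\sqrt N\ln N)$ for fixed $\epsilon$, uniformly in the other parameters (Theorems 2 and 4). The Lipschitz setting of [1] reduces exactly to the finite one (Theorem 5).
2. We locate the value of $\ln K$ at which this probability passes from near zero to near one. For equal radii, every selection rule fails above the threshold on a family of instances with $K$-dimensional uncertainty (Theorems 7 and 8).
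3. Let the drift be linear at rate $\Delta$, with equal radii and fixed $\epsilon\le1/2$. With no discarding and a long history, the critical radius is asymptotic to $\Delta\ln K/\epsilon^2$. For small $\epsilon$, this is about half of what [1] requires (Corollary 2).
4. Under the same drift, allow discarding, and let the total drift be a fixed fraction in $[\epsilon,1]$ of the radius. For $\delta\le10^{-5}$, confidence $1-\delta$ takes $\Theta(t^{-3/2}\ln K+t^{-2}\ln(1/\delta))$ samples, where $t$ is the gap between the discarded fraction and its critical value. The bound of [1] needs $\Omega(t^{-2}\ln(K/\delta))$ samples (Corollary 3).

Our proofs borrow the coupling of [1, Lemma 3], fractional moments and random coding from information theory [9], [10], and the change-of-measure converse of [11]. Our use of a first-order optimality condition parallels [10] and the construction of growth-optimal tests [12].

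*Organization.* Section II treats the probability of infeasibility. Section III derives the threshold and evaluates it in special cases. Section IV concludes.

*Notation.* We write $[N]=\{1,\dots,N\}$ and $(a)_+=\max\{a,0\}$. Random variables are in boldface. Integrals without limits are over $[0,1]$. Relative entropy is denoted by $\mathrm{KL}$, and by $\mathrm{kl}(a\|q)$ for Bernoulli laws. The distribution function of a Poisson binomial variable, that is, a sum of independent Bernoulli variables with means $p_1,\dots,p_N$, is $\Psi(\cdot\,;p_1,\dots,p_N)$.

## II. Probability of Infeasibility in Nonstationary Environments

### A. Data-Generation Model and Known Results

We use the model of [1]. The sample $\boldsymbol\xi_i$ has law $\mathbb P_i$ on a Polish set $\Xi\subseteq\mathbb R^d$. For a given norm, the 1-Wasserstein distances obey a known *variation budget* $\rho$, with $\rho(0)=0$:
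$$
d_{\rm W}(\mathbb P_i,\mathbb P_{i+j})\le\rho(j)\qquad\text{for all } i\ge1,\ j\ge0. \tag{2}
$$

Fix radii $r_i>0$ and a level $\alpha\in[0,1]$, and set $k=\lfloor\alpha N\rfloor$. A decision $x$ has a *robust violation* at time $i$ if $g(x,\xi)>0$ for some $\xi\in\Xi$ with $\|\xi-\boldsymbol\xi_i\|\le r_i$. As in [1], these events are taken to be measurable. The robust SAA *accepts* the decisions with at most $k$ robust violations. Its *probability of infeasibility* is the probability that it accepts some decision that is infeasible for (1).

An *instance* consists of $\mathcal X$, $\Xi$, a norm, $g$, and laws satisfying (2). Let $P^*(K)$ be the supremum of the probability of infeasibility over instances with $|\mathcal X|\le K$. Define
$$
\rho_i=\rho(N+1-i),\qquad \theta_i=\min\{1,\rho_i/r_i\},\qquad p_i=(\epsilon-\theta_i)_+ .
$$

**Theorem 1** ([1, Theorem 4]). *It holds that $P^*(K)\le K\,\Psi(k;p_1,\dots,p_N)$.*

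The following assumption is needed only for our lower bounds.

**Assumption 1.** The budget $\rho$ is nondecreasing and subadditive. Both $r_i$ and $\rho_i/r_i$ are nonincreasing in $i$.

We will use three standard facts.

- **Minimax theorem** [13]. Let $A,A'$ be convex subsets of Euclidean spaces, with $A'$ compact. If $F:A\times A'\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\inf_A\max_{A'}F=\max_{A'}\inf_AF$.
- **Integer means** [14], [15]. If the mean of a Poisson binomial variable is an integer, then that integer is a mode and a median.
- **Gibbs formula.** For a law $\mu$ on a finite set, $\ln\mathbb E_\mu e^{F}=\max_\nu\{\mathbb E_\nu F-\mathrm{KL}(\nu\|\mu)\}$.

### B. Finite $\mathcal X$

A *profile* is a measurable function $q:[0,1]\to[0,1]$ with $\int q=\epsilon$. One may think of $u\in[0,1]$ as ranking the outcomes, with the ranks $u\le\theta_i$ concealed at time $i$. Then $q(u)$ is the probability that a decision is violated at rank $u$.

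For $\tau\ge0$ and $a\in[0,1]$, let
$$
c_\tau(a)=-\ln(1-a+ae^{-\tau})\in[0,\tau].
$$
This function is concave in $\tau$, and is convex and nondecreasing in $a$. Define
$$
B(K)=\inf_{0<s\le1,\ \tau\ge0}\ \sup_{q}\ K^se^{s\tau k}\prod_{i=1}^N\left(\theta_i+\int_{\theta_i}^1e^{-s\,c_\tau(q(u))}\,du\right), \tag{3}
$$
where $q$ ranges over profiles. Fixing $s=1$ gives the Chernoff form of Theorem 1.

Each factor in (3) is concave in $q$. By Jensen's inequality, it suffices to consider *step profiles*, which are constant between consecutive points of $\{0,\theta_1,\dots,\theta_N,1\}$. These form a compact convex set of dimension at most $N$.

**Theorem 2.** *For every budget and all positive radii, $P^*(K)\le B(K)$.*

*Proof.* Fix $s$ and $\tau$, and put $\sigma=1-e^{-\tau}$. Consider an instance whose set $\overline{\mathcal X}$ of infeasible decisions is nonempty.

Independently for each $i$, couple $\boldsymbol\xi_i$ optimally with $\boldsymbol\eta_i\sim\mathbb P_{N+1}$. Let $\mathbf z_i=\mathbb 1\{\|\boldsymbol\xi_i-\boldsymbol\eta_i\|\le r_i\}$. Markov's inequality gives $\Pr(\mathbf z_i=0)\le\theta_i$. The vectors $\mathbf v_i\in\{0,1\}^{\overline{\mathcal X}}$ with entries $\mathbf v_{ix}=\mathbb 1\{g(x,\boldsymbol\eta_i)>0\}$ are identically distributed. Set
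$$
\mathbf F_{ix}=1-\sigma\mathbf z_i\mathbf v_{ix},\qquad \mathbf F=\max_{x\in\overline{\mathcal X}}\prod_{i=1}^N\mathbf F_{ix}.
$$
If $\mathbf z_i\mathbf v_{ix}=1$, then $x$ has a robust violation at time $i$. Accepting an infeasible decision therefore forces $\mathbf F\ge e^{-\tau k}$. This has probability at most $e^{s\tau k}\,\mathbb E\mathbf F^s$.

Among the functions $\phi:\{0,1\}^{\overline{\mathcal X}}\to[0,1]$ with $\mathbb E\phi(\mathbf v_1)\ge\epsilon$, choose one that maximizes
$$
\sum_{i=1}^N\ln\mathbb E\big[(1-\sigma\mathbf z_i\phi(\mathbf v_i))^s\big].
$$
Put $\mathbf H_i=1-\sigma\mathbf z_i\phi(\mathbf v_i)>0$ and $\mathbf H=\prod_i\mathbf H_i$.

The admissible functions form a compact convex set that contains the coordinate map $v\mapsto v_x$ for every $x\in\overline{\mathcal X}$. The derivative of the objective from $\phi$ toward this map is nonpositive, so
$$
\frac1N\sum_{i=1}^N\frac{\mathbb E[\mathbf H_i^{s-1}\mathbf F_{ix}]}{\mathbb E\mathbf H_i^s}\le1.
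$$
Independence and the arithmetic–geometric mean inequality give $\mathbb E[\mathbf H^{s-1}\prod_i\mathbf F_{ix}]\le\mathbb E\mathbf H^s$. Summing over $x$ and applying Hölder's inequality yields
$$
\mathbb E\mathbf F^s\le\big(\mathbb E[\mathbf H^{s-1}\mathbf F]\big)^s\big(\mathbb E\mathbf H^s\big)^{1-s}\le K^s\prod_{i=1}^N\mathbb E\mathbf H_i^s .
$$

Let $q$ be the nonincreasing rearrangement of $\phi(\mathbf v_1)$ on $[0,1]$. The function $\psi(a)=1-(1-\sigma a)^s$ is nonnegative and nondecreasing. Since $\Pr(\mathbf z_i=0)\le\theta_i$,
$$
\mathbb E[(1-\mathbf z_i)\psi(\phi(\mathbf v_i))]\le\int_0^{\theta_i}\psi(q).
$$
It follows that
$$
\mathbb E\mathbf H_i^s=1-\mathbb E[\mathbf z_i\psi(\phi(\mathbf v_i))]\le\theta_i+\int_{\theta_i}^1e^{-s\,c_\tau(q)}.
$$
The same $q$ serves for every $i$. Scaling it down until $\int q=\epsilon$ can only increase these bounds. ∎

We next construct the examples. Given measurable $q_1,\dots,q_K:[0,1]\to[0,1]$, define the *censored array* $(\mathbf y_{ij})$ as follows. Draw independent uniform variables $\mathbf u_1,\dots,\mathbf u_N$ on $[0,1]$. Conditionally on them, the entries are independent, with
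$$
\mathbf y_{ij}\sim\text{Bernoulli}\big(q_j(\mathbf u_i)\,\mathbb 1\{\mathbf u_i>\theta_i\}\big),\qquad i\in[N],\ j\in[K].
$$

**Lemma 3.** *Suppose that Assumption 1 holds. Let $\kappa\in(0,1)$ and $S\subseteq[K]$. Suppose that $\int q_j=\epsilon$ for $j\in S$ and $\int q_j\le\epsilon$ otherwise. There is an instance with $K$ decisions and bi-affine $g$ having the following properties.*

1. *The infeasible decisions are exactly those indexed by $S$.*
2. *The vector of robust violation indicators at time $i$ is a mixture of row $i$ of the censored array, with weight $1-\kappa$, and the indicator of $S$, with weight $\kappa$.*
3. *The objects $\mathcal X,\Xi,g$ and the norm depend only on $K$, $\kappa$, and the radii. For equal radii, each sample is a fixed function of its vector of robust violation indicators.*

*Proof.* Put $r_i'=r_i/(1-\kappa)$, $R=r_1'$, and $g_0=\kappa r_N$. Take $\Xi=[0,R]^K$ with the maximum norm. Let $\mathcal X$ be the standard basis of $\mathbb R^K$, and let $g(x,\xi)=g_0-x^\top\xi$.

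Define $\mathbb P_i$ as follows, setting $\theta_i=r_i'=0$ for $i>N$. With probability $\kappa$, the coordinates in $S$ equal $0$ and the others equal $R$. Otherwise, draw a uniform $\mathbf u$. Then, independently for each $j$, set coordinate $j$ equal to $r_i'\mathbb 1\{\mathbf u\le\theta_i\}$ with probability $q_j(\mathbf u)$, and equal to $R$ with the remaining probability.

Decision $j$ has target violation probability $(1-\kappa)\int q_j+\kappa\mathbb 1\{j\in S\}$, which gives property 1. Since $r_i'\ge r_i+g_0$ for $i\le N$, a robust violation occurs exactly when the corresponding coordinate is zero. This gives property 2. For equal radii, every coordinate is $0$ or $R$, which gives property 3.

It remains to check (2). For $i<j\le N$, use the same randomness at both times. Since $r_i\ge r_j$ and $\theta_i\ge\theta_j$,
$$
d_{\rm W}(\mathbb P_i,\mathbb P_j)\le\int\big|r_i\mathbb 1\{u\le\theta_i\}-r_j\mathbb 1\{u\le\theta_j\}\big|\,du=r_i\theta_i-r_j\theta_j .
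$$
Now $r_i\theta_i=\rho_i-r_i(\rho_i/r_i-1)_+$, and the subtracted term is nonincreasing in $i$. The distance is thus at most $\rho_i-\rho_j\le\rho(j-i)$. For $i\le N<j$, it is at most $r_i\theta_i\le\rho_i\le\rho(j-i)$. All laws after time $N$ coincide. ∎

The matrix of robust violations is within total variation distance $N\kappa$ of the censored array. Lower bounds for the array therefore pass to $P^*(K)$ as $\kappa\to0$.

For the rest of the paper, write
$$
\ell=1+\ln\frac{N+1}{1-\epsilon},\qquad q^+=\frac{Nq+\epsilon}{N+1}.
$$
If $q$ is a profile, so is $q^+$, and $1-q^+\ge e^{1-\ell}$.

**Theorem 4.** *Suppose that Assumption 1 holds. Then, for all $N$, $K$, $\epsilon$, and $\alpha$,*
$$
e^{-2\ell\sqrt N}\,B(K)\le P^*(K)\le B(K).
$$

*Proof.* Only the first inequality remains to be shown.

*Step 1: Choice of profile.* For a step profile $q$, let $\mathbf q_i=q(\mathbf u_i)\mathbb 1\{\mathbf u_i>\theta_i\}$. With $\beta=s\tau$, the logarithm of the expression in (3) is
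$$
\Lambda(s,\beta,q)=s\ln K+\beta k+\sum_{i=1}^N\ln\mathbb E\exp\big(-s\,c_{\beta/s}(\mathbf q_i)\big).
$$
The map $(s,\beta)\mapsto-s\,c_{\beta/s}(a)$ is the perspective of a convex function. Hence $\Lambda$ is convex in $(s,\beta)\in(0,1]\times[0,\infty)$. It is concave in $q$.

By the minimax theorem, some step profile $q^\circ$ satisfies $\inf_{s,\beta}\Lambda(s,\beta,q^\circ)=\ln B(K)$. Take $q=(q^\circ)^+$. Each factor in (3) is nonnegative and concave, so this replacement leaves it at least $N/(N+1)$ times its former value. Consequently,
$$
\inf_{s,\beta}\Lambda(s,\beta,q)\ge\ln B(K)-1. \tag{4}
$$

Use $q$ in every column of the censored array, and let $\boldsymbol\pi=\Psi(k;\mathbf q_1,\dots,\mathbf q_N)$. Lemma 3 with $S=[K]$ gives
$$
P^*(K)\ge\mathbb E\big[1-(1-\boldsymbol\pi)^K\big]\ge(1-e^{-1})\,\mathbb E\min\{1,K\boldsymbol\pi\}. \tag{5}
$$

*Step 2: A reverse Chernoff bound.* Let $\mathbf T_\tau=\sum_ic_\tau(\mathbf q_i)-\tau k$. We claim that
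$$
-\ln\boldsymbol\pi\le\ln(N+1)+\sup_{\tau\ge0}\mathbf T_\tau . \tag{6}
$$
For $k=0$, let $\tau\to\infty$. If $\sum_i\mathbf q_i\le k$, then monotonicity and the median property give $\boldsymbol\pi\ge1/2$.

Otherwise, choose $\tau$ so that the tilted means $\mathbf q_ie^{-\tau}/(1-\mathbf q_i+\mathbf q_ie^{-\tau})$ sum to $k$. This is possible because every $\mathbf q_i<1$. The tilted sum has mode $k$, so it equals $k$ with probability at least $1/(N+1)$. The untilted probability is $e^{-\mathbf T_\tau}$ times the tilted one, which proves (6).

*Step 3: Change of measure.* Let $\mu_i$ be the law of $\mathbf q_i$, and let $\nu_i$ be any law on its finite support. Write $\mu$ and $\nu$ for the product laws. On these supports,
$$
0\le\partial_\tau c_\tau(\mathbf q_i)\le\min\{1,e^{\ell-1-\tau}\}.
$$
Since $\mathbf T_0=0$, bounding the standard deviation of $\partial_\tau\mathbf T_\tau$ gives
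$$
\mathbb E_\nu\sup_\tau|\mathbf T_\tau-\mathbb E_\nu\mathbf T_\tau|\le\frac{\sqrt N}2\int_0^\infty\min\{1,e^{\ell-1-\tau}\}\,d\tau=\frac{\ell\sqrt N}2 .
$$
The Gibbs formula and (6) now imply
$$
\begin{aligned}
&\ln\mathbb E\min\{1,K\boldsymbol\pi\}+\ln(N+1)+\tfrac12\ell\sqrt N\\
&\qquad\ge-\mathrm{KL}(\nu\|\mu)-\Big(\sup_\tau\mathbb E_\nu\mathbf T_\tau-\ln K\Big)_+\\
&\qquad=\inf_{s,\beta}\Big\{s\ln K+\beta k-\sum_{i=1}^N\big[s\,\mathbb E_{\nu_i}c_{\beta/s}(\mathbf q_i)+\mathrm{KL}(\nu_i\|\mu_i)\big]\Big\}.
\end{aligned}
$$
The expression in braces is convex in $(s,\beta)$ and concave in $(\nu_1,\dots,\nu_N)$. By the Gibbs formula, its maximum over the $\nu_i$ is $\Lambda(s,\beta,q)$. A second application of the minimax theorem, together with (4) and (5), gives
$$
\ln P^*(K)\ge\ln B(K)-1-\ln(N+1)-\tfrac12\ell\sqrt N+\ln(1-e^{-1}).
$$
The right-hand side is at least $\ln B(K)-2\ell\sqrt N$. ∎

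**Remark 1 (Comparison to [1]).** Under Assumption 1, the profile $\mathbb 1\{u\le\epsilon\}$ in Lemma 3 gives
$$
P^*(K)\ge\Psi(k;p_1,\dots,p_N). \tag{7}
$$
Thus Theorem 1 is exact for $K=1$. Without drift, the constant profile in (5) shows that its bound, capped at one, is tight within a factor $1-e^{-1}$. The losses found below arise only when drift and many decisions occur together.

**Remark 2 (Scalar Uncertainty).** Our lower bounds on $P^*$ also hold with $d=1$ if $g$ need not be bi-affine. Assign the $2^K$ violation patterns to points spaced $3R$ apart on the line, and let violations occur only at those points. Conceal a sample by shifting it by $r_i'$. The verification of (2) is unchanged.

### C. Lipschitz Continuous $g$

Suppose that $\mathcal X\subset\mathbb R^n$ has diameter at most $D$ and that each $g(\cdot,\xi)$ is $L$-Lipschitz on $\mathcal X$, both in the maximum norm. The tightened approximation of [1] counts robust violations of $g+\gamma$, where $\gamma>0$. Its analysis in [1, Theorem 5] replaces $K$ by $(LD/\gamma+1)^n$.

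**Theorem 5.** *Over all such instances, the supremum of the probability of infeasibility of the tightened approximation equals $P^*(\lceil LD/\gamma\rceil^n)$.*

*Proof.* Let $M=\lceil LD/\gamma\rceil$. Cover $\mathcal X$ by $M^n$ cubes of side $\gamma/L$, and select an infeasible point from each cube that contains one. If the tightened approximation accepts an infeasible point, then the untightened one accepts the point selected from its cube. This proves the upper bound.

Conversely, choose $\varsigma>\gamma/L$ with $(M-1)\varsigma\le D$. Given an instance with at most $M^n$ decisions, place them on the grid $\{0,\varsigma,\dots,(M-1)\varsigma\}^n$. The function $\tilde g=L\varsigma\,\mathbb 1\{g>0\}-\gamma$ is $L$-Lipschitz on these points. The conditions $g>0$, $\tilde g>0$, and $\tilde g+\gamma>0$ are equivalent, so the probability of infeasibility is preserved. ∎

## III. Feasibility Thresholds in Nonstationary Environments

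### A. The Threshold for $\ln K$

Let $w(u)=|\{i\in[N]:\theta_i<u\}|$ count the samples from which rank $u$ is not concealed. For real $m\ge0$, define
$$
G(\tau)=\min_q\int w\,c_\tau(q),\qquad C(m)=\sup_{\tau\ge0}\{G(\tau)-\tau m\}.
$$
Step profiles again suffice in the minimum. We will show that $C(k)$ is the threshold for $\ln K$.

**Lemma 6.** *For $m,h\ge0$, we have $0\le C(m)\le N\ln\frac1{1-\epsilon}$, and*
$$
C(m)=\min_q\sup_{\tau\ge0}\Big\{\int w\,c_\tau(q)-\tau m\Big\}, \tag{8}
$$
$$
0\le C(m)-C(m+h)\le\ell h+1. \tag{9}
$$

*Proof.* The first claim follows by considering $\tau=0$ and $q\equiv\epsilon$. The minimax theorem gives (8).

Since $C$ is convex and nonincreasing, it suffices to prove (9) for $m=0$. Let $q$ attain $G(\ell)$. Then $1-q^+\ge\frac N{N+1}(1-q+qe^{-\ell})$, so
$$
C(0)\le\int w\ln\frac1{1-q^+}\le G(\ell)+1\le C(h)+\ell h+1. \qquad\blacksquare
$$

**Theorem 7.** *Let $\delta\in(0,1)$ and $h=\sqrt{N\ln(1/\delta)/2}$. For every budget and all positive radii, the condition $\ln(K/\delta)<C(k+h)$ implies $P^*(K)\le\delta$.*

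*Proof.* Put $\lambda=\ln(1/\delta)$, and choose $\tau$ with $G(\tau)-\tau(k+h)\ge\ln K+\lambda$. Since $c_\tau\in[0,\tau]$, Hoeffding's lemma applied to each factor in (3) gives
$$
\ln B(K)\le s\big(\ln K+\tau k-G(\tau)\big)+\frac{Ns^2\tau^2}8\le\lambda\big(-s(1+2y)+s^2y^2\big),
$$
where $y=\tau h/(2\lambda)$. At $s=1/(1+y)$, the last expression is at most $-\lambda$. ∎

The converse also applies to methods other than the robust SAA. A *selection rule* maps the samples to an element of $\mathcal X$. It may be randomized and may use all problem data except the unknown laws.

**Theorem 8.** *Suppose that Assumption 1 holds. Let $m\ge0$, $\delta\in(0,1)$, and $J=C(m)+\ell$. Suppose that*
$$
\ln K>J+2\sqrt{\ell J/\delta}+\ln(2/\delta). \tag{10}
$$

*(a) If $m\le k$, then $P^*(K)\ge1-\delta-e^{-2(k-m)^2/N}$. If $m=0$, then $P^*(K)\ge1-\delta$.*

*(b) If the radii are equal, there are $K$ instances, with $K$ decisions and $d=K$, that differ only in their laws. Each has a feasible decision with at most $m$ robust violations in expectation. Every selection rule returns an infeasible decision with probability at least $1-\delta$ on one of them.*

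*Proof.* Let $q^\circ$ attain (8), and set $q=(q^\circ)^+$. Convexity in $q$ gives
$$
\sup_\tau\Big\{\int w\,c_\tau(q)-\tau m\Big\}\le C(m)+\ln\frac1{1-\epsilon}\le J.
$$
We first find a function $a$ with $0\le a\le q$ such that
$$
\int wa\le m,\qquad\int w\,\mathrm{kl}(a\|q)\le J. \tag{11}
$$
If $m=0$, take $a=0$. If $\int wq\le m$ and $m>0$, take $a=q$. Otherwise, take $a=qe^{-\tau}/(1-q+qe^{-\tau})$ with $\tau$ chosen so that $\int wa=m$, and use the identity $\mathrm{kl}(a\|q)=c_\tau(q)-\tau a$.

Let $\mathbb M_0$ be the joint law of the ranks and the censored array when every column uses $q$. Let $\mathbb M_j$ be the law when column $j$ uses $a$ instead. Under $\mathbb M_j$, the log-likelihood ratio $\mathbf Z_j=\ln(d\mathbb M_j/d\mathbb M_0)$ is a sum of independent row contributions $\mathbf Z_{ij}$. By (11), its mean is at most $J$.

Each contribution satisfies $\mathbf Z_{ij}\le\ell-1$ and $\mathbb Ee^{-\mathbf Z_{ij}}\le1$. The elementary inequality $z^2\le(2+(z)_+)(e^{-z}-1+z)$ thus gives $\mathbb E\mathbf Z_{ij}^2\le2\ell\,\mathbb E\mathbf Z_{ij}$. Hence $\mathbf Z_j$ has variance at most $2\ell J$. With $z_0=J+2\sqrt{\ell J/\delta}$, Chebyshev's inequality yields $\mathbb M_j(\mathbf Z_j>z_0)\le\delta/2$.

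For any estimator $\hat{\mathbf j}$ of the exceptional column,
$$
\mathbb M_j(\hat{\mathbf j}=j)\le\mathbb M_j(\mathbf Z_j>z_0)+e^{z_0}\,\mathbb M_0(\hat{\mathbf j}=j).
$$
Averaging over $j$ and using (10), we obtain
$$
\frac1K\sum_{j=1}^K\mathbb M_j(\hat{\mathbf j}=j)\le\frac\delta2+\frac{e^{z_0}}K<\delta. \tag{12}
$$

Apply Lemma 3 to $\mathbb M_j$ with $S=[K]\setminus\{j\}$. Decision $j$ is then the only feasible one, and its expected number of robust violations is at most $\int wa\le m$. For equal radii, a selection rule is a function of the violation matrix and its own randomness. Part (b) follows from (12) once $\kappa$ is small enough.

For (a), let $\hat{\mathbf j}$ be a column of least sum. By (12), there is a $j$ with $\mathbb M_j(\hat{\mathbf j}\ne j)>1-\delta$. By Hoeffding's inequality, the sum of column $j$ exceeds $k$ with probability at most $e^{-2(k-m)^2/N}$. It never does so if $m=0$. When $\hat{\mathbf j}\ne j$ and column $j$ has sum at most $k$, the infeasible decision $\hat{\mathbf j}$ is accepted. Let $\kappa\to0$. ∎

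Combining Theorem 7, Theorem 8(a) with $\delta/2$ and $m=(k-\sqrt{N\ln(2/\delta)/2})_+$, and Lemma 6 gives the threshold.

**Corollary 1.** *Suppose that Assumption 1 holds, and let $\delta\in(0,1)$. There is a constant $A$, depending only on $\epsilon$ and $\delta$, such that*
$$
\begin{aligned}
\ln K\le C(k)-A\ell\sqrt N\quad&\Longrightarrow\quad P^*(K)\le\delta,\\
\ln K\ge C(k)+A\ell\sqrt N\quad&\Longrightarrow\quad P^*(K)\ge1-\delta.
\end{aligned}
$$

**Remark 3 (Optimality of the Robust SAA).** Suppose that some decision has at most $m$ robust violations in expectation. Run the robust SAA with $k=\min\{N,\lfloor m+h\rfloor\}$, where $h$ is as in Theorem 7. If $\ln(K/\delta)<C(m+2h)$, then with probability at least $1-2\delta$ it accepts at least one decision and accepts only feasible ones. For equal radii and fixed $\epsilon$ and $\delta<1/3$, Theorem 8(b) and (9) show that no selection rule extends this range of $\ln K$ by more than $O(\sqrt N\ln N)$.

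**Remark 4 (Proportional Radii).** Consider the positive radii $r_i=\rho_i/\theta$ recommended in [1], with $0<\theta<\epsilon-\alpha$. Here $w(u)=N\,\mathbb 1\{u>\theta\}$. By Jensen's inequality, an optimal profile equals one on $[0,\theta]$ and is constant elsewhere. Therefore,
$$
\frac{C(\alpha N)}N=(1-\theta)\,\mathrm{kl}\left(\frac\alpha{1-\theta}\,\middle\|\,\frac{\epsilon-\theta}{1-\theta}\right).
$$
Under Assumption 1, the reciprocal of this quantity is the best possible coefficient of $\ln K$, as $K\to\infty$, in the sample size of [1, Corollary 1].

### B. Equal Radii without Discarding

When the $\theta_i$ differ, the optimal profile can no longer conceal the largest possible violation probability from every sample. For power-law budgets, the effect has a closed form.

**Corollary 2.** *Fix $b\in(0,1]$, $\epsilon\le1/(1+b)$, and $\Delta,\chi>0$. Let $\rho(j)=\Delta j^b$ and $\alpha=0$. Let every radius equal $r=\chi r^*$, where*
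$$
r^*=\frac{\Delta}{(1+b)\epsilon}\left(\frac{(1+b)\ln K}{b\,\epsilon}\right)^b,
$$
*and let $N\ge(r/\Delta)^{1/b}$. As $K\to\infty$, $P^*(K)\to0$ if $\chi>1$, and $P^*(K)\to1$ if $\chi<1$.*

*In the latter case, the worst-case error probability of every selection rule also tends to one. This holds even over instances in which a feasible decision almost surely has no robust violations.*

*Proof.* Assumption 1 holds. Put $W=(r/\Delta)^{1/b}$, which is proportional to $\ln K$. Samples of age greater than $W$ have $\theta_i=1$. They contribute factors of one to (3) and zero rows to the censored array. The preceding estimates therefore apply with $N$ replaced by $\lceil W\rceil$. Moreover,
$$
Wu^{1/b}-1\le w(u)\le Wu^{1/b}.
$$

By (8), $C(0)=\min_q\int w\ln\frac1{1-q}$, with the convention $0\cdot\infty=0$. Set $u_0=(1+b)\epsilon\le1$. The function $q(u)=(1-(u/u_0)^{1/b})_+$ is a profile, and it gives
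$$
\frac{C(0)}W\le\frac1b\int_0^{u_0}u^{1/b}\ln\frac{u_0}u\,du=\frac{b\,\epsilon}{1+b}\,u_0^{1/b}. \tag{13}
$$

For the reverse bound, minimization over $a\in[0,1]$ shows that, for $\omega\ge0$ and $\lambda>0$,
$$
\omega\ln\frac1{1-a}-\lambda a\ge\omega\Big(\ln\frac\lambda\omega\Big)_+-(\lambda-\omega)_+ .
$$
Integrate this with $a=q(u)$ for an arbitrary profile, $\omega=w(u)/W$, and $\lambda=u_0^{1/b}$. The right-hand side is continuous in $\omega$, and $\int(\lambda-u^{1/b})_+\,du=\lambda\epsilon$. Hence (13) becomes an equality in the limit $W\to\infty$.

Thus $C(0)/\ln K\to\chi^{1/b}$. Apply Corollary 1, and Theorem 8(b) with $m=0$. ∎

**Remark 5 (Linear Drift).** For $b=1$, the critical radius is $\Delta\ln K/\epsilon^2$. A Riemann sum shows that Theorem 1 requires
$$
r\ge(1-o(1))\,\frac{\Delta\ln K}{\epsilon+(1-\epsilon)\ln(1-\epsilon)}.
$$
This is larger by a factor of about $1.93$ at $\epsilon=0.1$, and the factor tends to two as $\epsilon\to0$. Theorem 1 gives no credit to samples older than $\epsilon r/\Delta$. The threshold draws on samples up to twice that age.

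### C. Equal Radii with Discarding

With discarding, the loss in Theorem 1 can be unbounded. Fix $\epsilon\le1/2$ and $\vartheta\in[\epsilon,1]$. Let $\rho(j)=\Delta j$ with $\Delta>0$, and let every radius equal $\Delta N/\vartheta$.

The average of the $p_i$ converges to $\alpha_0=\epsilon^2/(2\vartheta)$. By (7), $P^*(K)\to1$ as $N\to\infty$ at any fixed level $\alpha>\alpha_0$. We therefore take $\alpha=\alpha_0-t$ with $0<t\le\alpha_0$.

**Corollary 3.** *In this setting, let $0<\delta\le10^{-5}$ and*
$$
N_0=\frac{\ln K}{t^{3/2}}+\frac{\ln(1/\delta)}{t^2}.
$$
*There is a constant $A_0>0$, depending only on $\epsilon$ and $\vartheta$, for which the following hold.*

1. *If $N\ge11N_0$, then $P^*(K)\le\delta$.*
2. *If $P^*(K)\le\delta$, then $N\ge A_0N_0$.*
3. *If the bound in Theorem 1 is at most $\delta$, then $N\ge A_0\ln(K/\delta)/t^2$.*

*Proof.* Put $\bar w(u)=\min\{1,u/\vartheta\}$, so that $N\bar w-1\le w\le N\bar w$.

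*Sufficiency.* For $\tau\le\ln2$, we have $-\partial_\tau^2c_\tau(a)\le2a(1-a)$. Hence $c_\tau(a)\ge\tau a-\tau^2a(1-a)$.

Given a profile $q$, let $z=\int_0^\epsilon(1-q)=\int_\epsilon^1q$. Then $\int q(1-q)\le2z$, and
$$
\int\bar wq-\alpha_0=\int\big(\bar w-\bar w(\epsilon)\big)\big(q-\mathbb 1\{u\le\epsilon\}\big)\ge\int_0^\epsilon(\epsilon-u)(1-q)\,du\ge\frac{z^2}2 .
$$
It follows that
$$
\int\bar w\,c_\tau(q)\ge\tau\alpha_0+\frac{\tau z^2}2-2\tau^2z\ge\tau\alpha_0-2\tau^3 .
$$
Consequently, $G(\tau)\ge N(\tau\alpha_0-2\tau^3)-\tau$.

If $N\ge11N_0$, the quantity $h$ in Theorem 7 satisfies $1+h\le Nt/2$. Taking $\tau=\sqrt t/4$ gives
$$
C(k+h)\ge\tau(Nt-1-h)-2N\tau^3\ge\tfrac3{32}Nt^{3/2}>\ln(K/\delta).
$$
Theorem 7 proves claim 1.

*Necessity of the confidence term.* Write $\Psi=\Psi(k;p_1,\dots,p_N)$ and $M=\sum_ip_i=\int_0^\epsilon w\le N\alpha_0$. We show that
$$
\ln(1/\Psi)\le8Nt^2/\alpha_0+10. \tag{14}
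$$
If $M\le k$, then $\Psi\ge1/2$. Otherwise, replace each $p_i$ by $kp_i/M$. The new sum has mean $k$, so it is at most $k$ with probability at least $1/2$.

Since $p_i\le1/2$ and $\mathrm{kl}(a\|p)\le(a-p)^2/(p(1-p))$, the relative entropy of the new product law with respect to the old is at most
$$
\frac{2(M-k)^2}M\le\frac{4(M-N\alpha)_+^2}M+4\le\frac{4Nt^2}{\alpha_0}+4.
$$
Here we used $M-k\le(M-N\alpha)_++\min\{1,M\}$. By the data-processing inequality, the same relative entropy is at least $\frac12\ln(1/\Psi)-\ln2$. This proves (14).

As $\ln(1/\delta)>11$, claim 3 follows from (14). By (7) and (14), the condition $P^*(K)\le\delta$ also implies $N=\Omega(\ln(1/\delta)/t^2)$.

*Necessity of the cardinality term.* Suppose that $P^*(K)\le\delta$. By the preceding step, $t'=\min\{\alpha_0,t+2/\sqrt N\}$ satisfies $t'=O(t)$. Also, $\ell=O(N^{1/4})=O(Nt^{3/2})$.

Put $m=(k-\sqrt N)_+\ge N(\alpha_0-t')$ and $z=\sqrt{2\vartheta t'}\le\epsilon$. On the three intervals cut out by $\epsilon-z$ and $\epsilon+z$, let
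$$
q=\Big(1,\ \frac12,\ 0\Big),\qquad a=\Big(1,\ \frac12-\frac z{2\epsilon},\ 0\Big).
$$
Then $q$ is a profile. The bound $w(u)\le Nu/\vartheta$ gives $\int wa\le N(\epsilon^2-z^2)/(2\vartheta)\le m$. By the Gibbs formula, $c_\tau(q)\le\tau a+\mathrm{kl}(a\|q)$. Therefore,
$$
C(m)\le\int w\,\mathrm{kl}(a\|q)\le\frac{2N\epsilon z}\vartheta\cdot\frac{z^2}{\epsilon^2}=O(Nt^{3/2}).
$$
If (10) held with $1/2$ in place of $\delta$, Theorem 8(a) would give $P^*(K)\ge1/2-e^{-2}>\delta$. Hence it fails, and $\ln K=O(C(m)+\ell)=O(Nt^{3/2})$. This proves claim 2. ∎

**Remark 6 (Origin of the Exponent).** To exploit the drift almost fully, a profile must be close to $\mathbb 1\{u\le\epsilon\}$. Moving mass $z$ away from this profile exposes an additional fraction of order $z^2$ of violations. In return, it creates variance of order at most $z$ between decisions. Drift thus plays the role of the margin conditions that give fast rates in classification [16], although no such condition is imposed here.

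## IV. Conclusion

Under Assumption 1, we have determined the worst-case probability of infeasibility of the robust SAA up to a subexponential factor, for finite decision sets and for Lipschitz constraints. The union bound of [1] is exact for one decision and nearly exact without drift, but it can overstate the required sample size by an unbounded factor. For equal radii and unrestricted uncertainty dimension, the robust SAA attains the first-order threshold of the best selection rule.

Our upper bounds hold for arbitrary positive radii. We have not shown that they are tight when Assumption 1 fails, since the constraints in (2) between two past distributions may then exclude our examples.

## References

[1] S. Yan, F. Parise, and E. Bitar, "Data-driven approximations of chance constrained programs in nonstationary environments," arXiv:2205.03748, 2022.

[2] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, 2008.

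[3] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[4] E. Erdoğan and G. Iyengar, "Ambiguous chance constrained problems and robust optimization," *Math. Program.*, vol. 107, 2006.

[5] G. C. Calafiore, "Simultaneous risk certification and robustness to distributional shift for scenario decisions," arXiv:2612.41884.

[6] D. S. T. Keehan, E. J. Anderson, and W. Wiesemann, "Don't look back in anger: Wasserstein distributionally robust optimization with nonstationary data," arXiv:2510.18566.

[7] P. M. Long, "The complexity of learning according to two models of a drifting environment," *Mach. Learn.*, vol. 37, 1999.

[8] A. Mazzetto and E. Upfal, "Nonparametric density estimation under distribution drift," in *Proc. ICML*, 2023.

[9] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

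[10] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[11] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[12] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. R. Stat. Soc. Ser. B*, vol. 86, 2024.

[13] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[14] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, 1964.

[15] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Ann. Math. Statist.*, vol. 39, 1968.

[16] E. Mammen and A. B. Tsybakov, "Smooth discrimination analysis," *Ann. Statist.*, vol. 27, 1999.
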